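# Minimax Rates for High-Dimensional Exogenous MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an exogenous MDP the learner observes $d$ factors with $S$ values each. An unknown set of at most $k$ factors forms an MDP with $A$ actions. The others are noise, which may be correlated across factors and over time. We show that the minimax number of episodes needed to find an $\varepsilon$-optimal policy is
$$A\,(S^k+S^{k-1}\log d)/\varepsilon^2,$$
up to factors polynomial in $k$, the horizon and the logarithm of this quantity. The previous upper bound had higher degree in $S^k$ and required a reachability assumption. The same complexity governs the minimax regret. Our lower bound shows that, unlike in contextual bandits, the cost of finding the relevant factors grows with the number of states. Finally, our algorithm can run without knowing $k$, and we prove that this must carry a price.

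## 1 Introduction

A reinforcement learning agent often observes much that it cannot influence and that has no bearing on its reward. The exogenous MDP (ExoMDP) of Efroni et al. (2022a) is the basic tabular model of this situation. The state has $d$ factors, of which at most $k$ are *endogenous*. The remaining *exogenous* factors evolve on their own, and the learner is not told which are which.

If the endogenous factors are known, about $S^kA/\varepsilon^2$ episodes are necessary and sufficient, ignoring the horizon. When they are unknown, Efroni et al. (2022a) showed that $\mathrm{poly}(S^k,A,\log d)(\varepsilon^{-2}+\eta^{-2})$ episodes suffice, provided that every reachable endogenous state can be reached with probability at least $\eta$. Their work leaves the optimal sample complexity open, and with it the statistical cost of the noise.

There are two natural guesses. Sparse regression and contextual bandits suggest that $\log d$ should be added to the number of states $S^k$. A union bound over candidate factors at every state suggests that it should multiply $S^k$. Neither guess is correct in general.

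**Contributions.** We prove that the right complexity is $\Gamma_k=A(S^k+S^{k-1}\log d)$. Our lower bound shows that a single hidden factor can force the learner to pay $\log d$ at each of about $S^{k-1}A$ state-action pairs.

We match this bound with an algorithm that runs Q-learning on the factors it has certified as endogenous. A test then either bounds the loss from ignoring the other factors or certifies a new one. The test is linear in the data apart from a maximization, and averaging out exogenous factors turns it into the same test on a smaller set. We therefore never estimate a transition kernel accurately, which gives the linear dependence on $S^k$. The algorithm needs neither reachability nor Markovian noise.

Finally, we give a regret bound for unknown $k$, and show that no algorithm is minimax optimal for all $k$ at once.

**Table 1.** Bounds for ExoMDPs over $T$ episodes of length $H$. Factors polynomial in $H$, $k$ and $\log(SAT)$ are omitted.

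| **Upper bound** | Episodes | Regret | Assumptions |
|---|---|---|---|
| Azar et al. (2017) | $S^kA/\varepsilon^2$ | $\sqrt{S^kAT}$ | endogenous factors known, $T$ large |
| Efroni et al. (2022a) | $\mathrm{poly}(S^k,A,\log d)(\varepsilon^{-2}+\eta^{-2})$ | order $T^{2/3}$ | reachability, Markovian noise |
| This paper (Thm. 4.1) | $\Gamma_k/\varepsilon^2$ | $\sqrt{\Gamma_kT}$ | none |
| **Lower bound** | | | |
| Domingues et al. (2021) | $S^kA/\varepsilon^2$ | $\sqrt{S^kAT}$ | $H\gtrsim k\log S$ |
| This paper (Thm. 3.2) | $\Gamma_k/\varepsilon^2$ | $\sqrt{\Gamma_kT}$ | $k\ge2$, $H\gtrsim k\log S$, $d\gtrsim k+\log^2T$ |

**Related work.** The closest work is Efroni et al. (2022a), from which we take two principles. The learner should act only on factors certified as endogenous, and such factors can be certified by comparing a set with its subsets under size-dependent tolerances. Their algorithm uses these principles to build a policy cover, which ours avoids.

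With rich observations, known guarantees under exogenous noise require near-deterministic dynamics (Efroni et al., 2022b), Bellman completeness (Xie et al., 2023) or resets (Mhammedi et al., 2024). General methods for selecting a state representation (Ortner et al., 2019) pay polynomially in the number of candidates, which here is about $d^k$.

Another line of work uses the same name for models in which an exogenous input affects rewards or transitions (Dietterich et al., 2018). Regret bounds for those models assume that the split of the state is known (Wan et al., 2024; Liang et al., 2026; Maran et al., 2026).

## 2 Problem setting

The learner plays $T$ episodes of $H$ steps. At step $h$ it observes $x_h\in[S]^d$, chooses $a_h\in[A]$ and receives a reward $r_h\ge0$, where $S,A\ge2$. There is an unknown set $I_\star\subseteq[d]$ with two properties.

- The endogenous state $z_h=x_h[I_\star]$ follows an MDP. That is, $z_1$ has a fixed law, and $(r_h,z_{h+1})$ is drawn from a kernel $P_h(\cdot\mid z_h,a_h)$ using fresh randomness.
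- The trajectory of the other factors is drawn in each episode from a fixed but arbitrary law, independently of all other sources of randomness.

We assume that the total reward collected from any state and step onward is at most $1$. Rewards in $[0,1]$ per step are covered by dividing by $H$. Let $\mathcal M_k$ be the class of such models with $|I_\star|\le k$.

Let $V_h^\star$ and $Q_h^\star$ be the optimal value functions of the endogenous MDP, and let $v^\star=\mathbb E V_1^\star(z_1)$. The regret in a model $M$ is
$$R_M(T)=Tv^\star-\mathbb E\sum_{t,h}r_{th}=\mathbb E\sum_{t,h}\big(V_h^\star(z_{th})-Q_h^\star(z_{th},a_{th})\big),\tag{1}$$
where the second equality follows by telescoping. In particular, using exogenous factors cannot raise the value above $v^\star$.

A learner may also output a policy after its $T$ episodes. Its *error* is $v^\star$ minus the expected value of that policy. Outputting the policy of a uniformly random episode gives error $R_M(T)/T$.

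**Notation.** We write $x[J]$ for the restriction of $x$ to $J$, and $[u]_+=\max\{u,0\}$. We set $\iota=\log(6SAHT)$, $x_{H+1}=(1,\dots,1)$ and $V^\star_{H+1}=0$. The set $[S]^\emptyset$ has one element, and a maximum over an empty set is zero. The letters $c$ and $C$ denote positive universal constants.

## 3 Minimax lower bound

We begin with the quantity that appears in all our bounds.

**Definition 3.1.** For $k\ge1$, let $\Gamma_k=AS^{k-1}(S+\log d)$.

**Theorem 3.2.** *Let $k\ge2$, $H\ge k\log_2S$, $T\ge17$ and $d\ge\max\{2k,C\log^2T\}$. Every learner that uses $T$ episodes has error at least*
$$c\min\big\{1,\sqrt{\Gamma_k/T}\big\}$$
*on some model in $\mathcal M_k$. Consequently, every learner has regret at least $c\min\{T,\sqrt{\Gamma_kT}\}$ on some model in $\mathcal M_k$.*

The hard models have time-homogeneous transitions, and their noise is constant within each episode.

**Remark 3.3.** Some condition on $H$ is necessary. When $H=1$, Exp4 (Auer et al., 2002) has regret $O\big(\sqrt{AT(S^k\log A+k\log d)}\big)$. The factor $S^{k-1}$ multiplying $\log d$ arises when the learner can steer between states.

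*Proof of Theorem 3.2.* We hide one useful factor behind one of many arms. Lower bounds for bandits with expert advice similarly hide one good expert in one of many groups (Ito, 2024; Chase et al., 2025).

**Step 1: embed a bandit.** We use the usual tree construction (see Domingues et al., 2021). Given $1\le m\le k$, put $\ell=\lfloor m\log_2S\rfloor$. The first $m$ factors can encode a sink and a complete binary tree with $2^\ell-1$ nodes. Unused states are also sinks.

Each episode starts at the root, and the parity of the action selects a child. A leaf is reached at step $\ell\le H$. There the learner chooses an action, receives a Bernoulli reward and moves to the sink. All other rewards are zero. An episode is thus one pull of a bandit whose arms are the leaf-action pairs. The number of arms is $K=2^{\ell-1}A\ge\max\{2,S^mA/4\}$.

Take $m=k$ and make the other factors constant. Lemma B.2 then gives error at least $c\min\{1,\sqrt{S^kA/T}\}$.

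**Step 2: hide a factor.** Now take $m=k-1$. The other $d'=d-k+1$ factors are drawn independently and uniformly from $\{1,2\}$ at the start of each episode, and then stay fixed. Write $\chi_j=1$ if factor $j$ equals $1$, and $\chi_j=-1$ otherwise. Fix $\Delta\in(0,1/8]$.

- In the model $M_0$, arm $1$ has mean $1/2+\Delta$ and all other arms have mean $1/2$.
- For an arm $i\ne1$ and one of the $d'$ factors $j$, the model $M_{ij}$ equals $M_0$, except that arm $i$ has mean $1/2+2\Delta\chi_j$.

Then $M_0\in\mathcal M_{k-1}$ and $M_{ij}\in\mathcal M_k$. The next claim, proved in Appendix A.1, expresses that ruling out an arm takes about $\log(d')/\Delta^2$ pulls.

**Claim 3.4.** *Suppose that $T\ge17$ and $\sqrt{d'}\ge16(2\log T+1)$. If $R_{M_0}(T)\le K\log(d')/(256\Delta)$, then the regret is at least $\Delta T/64$ on $M_0$ or on some $M_{ij}$.*

**Step 3: conclude.** Suppose a learner has error at most $\varepsilon$ on $\mathcal M_k$ after $T$ episodes. Set
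$$T'=384T,\qquad \Delta=\min\Big\{\tfrac18,\sqrt{K\log(d')/(256T')}\Big\}.$$
Run the learner, and then play its output until episode $T'$. The regret on $M_0$ is at most $\Delta T'\le K\log(d')/(256\Delta)$, so Claim 3.4 applies with $T'$ episodes. In all the models of Step 2, every gap is at most $3\Delta$. Hence
$$\Delta T'/64\le3\Delta T+\varepsilon T',$$
which gives $\varepsilon\ge\Delta/128$. Since $K\ge S^{k-1}A/4$ and $d'\ge d/2$, combining this with Step 1 proves the error bound. The regret bound follows from the conversion in Section 2. ∎

## 4 Matching upper bound

The algorithm has an exploration parameter $\gamma>0$ and works in phases. In each phase it holds a set $I$ of certified factors, uses only data from that phase, and numbers the episodes $s=1,2,\dots$. Put
$$y_{sh}=x_{sh}[I],\qquad \alpha=\gamma/(S^{|I|}A).$$

**Acting.** We use optimistic Q-learning (Jin et al., 2018) with the staged updates of Zhang et al. (2020). A *cell* is a triple $(h,y,a)$. The episodes that visit a cell are grouped, in order, into *blocks* of lengths
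$$n_1=H+\lceil\alpha\rceil,\qquad n_{i+1}=\lfloor(1+1/H)n_i\rfloor .$$
The last block of a cell may be incomplete, and $|B|$ always denotes the current size of a block $B$.

Initially $Q_h\equiv1$. Let $V_h(y)=\min\{1,\max_aQ_h(y,a)\}$ and $V_{H+1}=0$, and write $V_h^s$ for this table at the start of episode $s$. The learner plays the smallest action maximizing $Q_h(y_{sh},\cdot)$, and records the target
$$Y_{sh}=\min\{1,\ r_{sh}+V^s_{h+1}(y_{s,h+1})\}.$$
Let $\bar Y_B$ be the mean target in $B$. At the end of the episode that completes $B$, the $Q$-value of its cell becomes
$$Q_B=\bar Y_B+3\alpha/|B|.$$

**Bounding the loss.** Suppose $t$ episodes of the phase have been played. Take a candidate set $J\subseteq[d]\setminus I$ of size $j$, and put $w_{sh}=x_{sh}[J]$. When the step $h$ is clear, write $E(w)=\{s\in E:w_{sh}=w\}$ for a set $E$ of episodes. Define
$$\beta_j=\frac{j\alpha}{j+1},\qquad \theta_j=\frac{(|I|+j+1)\iota}{\alpha},\qquad \tau_j=\frac{36}{\alpha}\sum_{i=1}^j i(i+1)\big(3S^i\iota+i\log d\big).$$

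We compute *corrections* $c_h^J:[S]^J\to[0,1]$ backward from $c^J_{H+1}=0$. For each complete block $B$ at step $h$, let
$$U(B,w)=\min\Bigg\{1,\ \frac{1}{|B(w)|}\Bigg(|B|\theta_j+\sum_{s\in B(w)}\Big(Y_{sh}+c^J_{h+1}(w_{s,h+1})+\frac{\alpha}{|B|}\Big)\Bigg)\Bigg\},\tag{2}$$
with $U(B,w)=1$ if $B(w)$ is empty. Then set
$$c_h^J(w)=\max_B\,[U(B,w)-Q_B]_+,$$
where $B$ ranges over the complete blocks of all cells at step $h$. If $I\cup J=I_\star$, the correction bounds how much the learner underestimates the optimal value when the ignored factors equal $w$.

**Testing.** The corrections are small on average if the ignored factors behave in each block as they do in the whole phase. To check this, take a block $B$ at step $h$, a number $u\in[0,1]$ and a function $g:[S]^J\to[0,1]$, and define
$$\begin{aligned}G_J(B,w,u,g)={}&\frac1{|B|}\sum_{s\in B(w)}\Big(Y_{sh}-\bar Y_B+g(w_{s,h+1})-u-\frac{\beta_j}{|B|}\Big)\\&-\frac1t\sum_{s\in[t](w)}\Big(g(w_{s,h+1})-u+\frac{\beta_j}{|B|}\Big).\end{aligned}\tag{3}$$
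The *score* is
$$D(J,h,g)=\sum_{w\in[S]^J}\ \max_{B,u}\ [G_J(B,w,u,g)]_+ .$$
Here $B$ ranges over the blocks at step $h$ with $|B|\ge\alpha$, complete or not. Since $G_J$ is affine in $u$, it suffices to try $u\in\{0,1\}$.

We call $(J,h,g)$ a *witness* if $D(J,h,g)>\tau_{|J|}$. Since $G_\emptyset=0$, every witness has $J\neq\emptyset$.

A witness may still contain exogenous factors, so we try to shrink it. Take $J'\subsetneq J$, and a value $\xi$ of the factors $J\setminus J'$ that has been observed at step $h$. For $v\in[S]^{J'}$, let $g_\xi(v)$ be the average of $g\big(v,x_{s,h+1}[J\setminus J']\big)$ over the episodes $s\le t$ with $x_{sh}[J\setminus J']=\xi$. We call $(J',h,g_\xi)$ a *restriction* of $(J,h,g)$.

> **Algorithm 1: Q-learning with certified factors**
>
> **Input:** number of episodes $T$, parameter $\gamma$, search radius $\bar k\le d$.
>
> 1. Set $I=\emptyset$ and start a phase.
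> 2. Play one episode and update $Q$.
> 3. For each $J\subseteq[d]\setminus I$ with $|I|+|J|\le\bar k$ and each $h$, check whether $(J,h,c^J_{h+1})$ or $(J,h,1-c^J_{h+1})$ is a witness.
> 4. If a witness is found, repeatedly replace it by a restriction that is also a witness, until there is none. Add its factors to $I$ and start a new phase.
> 5. Return to line 2 until $T$ episodes have been played in total.

**Theorem 4.1.** *For every $\gamma>0$, every $1\le k\le\bar k$ and every $M\in\mathcal M_k$, Algorithm 1 satisfies*
$$R_M(T)\le C\iota\Big(kH^2\gamma+\frac{k^2H\,\Gamma_kT}{\gamma}\Big).\tag{4}$$
*In particular, with $\gamma=\sqrt{k\Gamma_kT/H}$,*
$$R_M(T)\le C\iota\,(kH)^{3/2}\sqrt{\Gamma_kT},$$
*and the policy of a uniformly random episode has error at most $C\iota(kH)^{3/2}\sqrt{\Gamma_k/T}$.*

The proof is in Appendix A.2. Under the conditions of Theorem 3.2, this determines both the minimax error and the minimax regret to within a factor $C(kH)^{3/2}\log(SAHT)$. This factor does not involve $d$, and $k$ is at most logarithmic in the number of endogenous states.

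**Remark 4.2.** A separate test for each value $w$ would cost $S^{|J|}\log d$. Because the score sums over $w$ before it is compared with the threshold, the cost is about $S^{|J|}+|J|\log d$. The dimension therefore enters only through terms of the form $S^{|I|}A\log d$ with $|I|\le k-1$.

**Remark 4.3.** The running time is $d^{\bar k}\,\mathrm{poly}(S^{\bar k},A,H,T)$. Line 3 enumerates at most $d^{\bar k}+1$ sets. Line 4 shrinks the witness at most $\bar k$ times, and examines at most $(2S)^{\bar k}$ restrictions each time.

## 5 Unknown number of endogenous factors

The bound (4) does not depend on $\bar k$. Taking $\bar k=d$ and $\gamma=\sqrt{\Gamma_1T}$ therefore gives an algorithm with no knowledge of $k$ that satisfies
$$R_M(T)\le C\iota\,k^2H^2S^{k-1}\sqrt{\Gamma_1T}\qquad\text{for all }k\ge1\text{ and }M\in\mathcal M_k.$$
This is worse than the rate for known $k$. We show that some loss is unavoidable, through a trade-off of the kind studied by Lattimore (2015) and Marinov and Zimmert (2021).

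**Theorem 5.1.** *Assume the conditions of Theorem 3.2. For any learner, let $R_m=\sup_{M\in\mathcal M_m}R_M(T)$. Then*
$$R_k\ge c\min\Big\{T,\ \frac{AS^{k-1}T\log d}{R_{k-1}}\Big\}.$$

*Proof.* Apply Claim 3.4 with $\Delta=\min\{1/8,\,K\log(d')/(256R_{k-1})\}$. Its hypothesis holds because $M_0\in\mathcal M_{k-1}$. ∎

**Remark 5.2.** Suppose $\log d\ge S$ and $T\ge S\Gamma_k$, and ignore factors polynomial in $H$, $k$ and $\iota$. For $\sqrt{\Gamma_{k-1}T}\le\gamma\le\sqrt{\Gamma_kT}$, Algorithm 1 has $R_{k-1}\lesssim\gamma$ and $R_k\lesssim\Gamma_kT/\gamma$. By Theorem 5.1, this whole curve is optimal. In particular, a learner that is minimax optimal on $\mathcal M_{k-1}$ loses a factor $\sqrt S$ on $\mathcal M_k$.

## 6 Discussion

Not knowing the endogenous factors raises the complexity of tabular reinforcement learning from $S^kA$ to $S^kA+S^{k-1}A\log d$. Up to the stated factors, noise with arbitrary temporal correlation is no harder than independent static noise.

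We have not determined the optimal dependence on the horizon, where our bounds differ by $H^{3/2}$. We also do not know the rate when $H$ is too short for the tree construction, or the optimal trade-off between $\mathcal M_m$ and $\mathcal M_k$ when $k-m>1$.

## A Proofs of main theorems and claims

### A.1 Proof of Claim 3.4

We may assume that $R_{M_0}(T)\le\Delta T/64$. Let $N_i$ be the number of pulls of arm $i$, and put
$$n=\min\{T/8,\ \log(d')/(32\Delta^2)\}.$$
Since $R_{M_0}(T)=\Delta\sum_{i\ne1}\mathbb E_0N_i$, some arm $i\ne1$ has $\mathbb E_0N_i\le2R_{M_0}(T)/(\Delta K)\le n/4$. Fix this arm. By Markov's inequality, $\mathbb P_0(N_i\le n)\ge3/4$.

**Step 1: stopped likelihood ratios.** Let $b_t$ indicate that episode $t$ is one of the first $\lfloor n\rfloor$ pulls of arm $i$. Let $\sigma_t=1$ if the episode's reward is $1$, and $\sigma_t=-1$ otherwise. Define
$$L_{jt}=\prod_{s\le t}(1+4\Delta b_s\sigma_s\chi_{sj}),\qquad \bar L_t=\frac1{d'}\sum_jL_{jt}.$$
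These are $\mathbb P_0$-martingales with mean one. On the event $\{N_i\le n\}$, $L_{jT}$ is the likelihood ratio of $M_{ij}$ to $M_0$.

The process $L_{jt}^2(1+16\Delta^2)^{-\sum_{s\le t}b_s}$ is also a martingale. Hence
$$\mathbb E_0L_{jt}^2\le e^{16\Delta^2n}\le\sqrt{d'},\qquad 16\Delta^2\sum_t\mathbb E_0[b_tL_{j,t-1}^2]=\mathbb E_0L_{jT}^2-1\le\sqrt{d'}.\tag{5}$$

**Step 2: variance of the mixture.** The increments of $\bar L_t$ are $4\Delta b_t\sigma_tZ_t$, where $Z_t=\frac1{d'}\sum_jL_{j,t-1}\chi_{tj}$. The learner sees $\chi_t$ before acting, so $b_t$ may depend on $Z_t$. We handle this by truncation.

Given the earlier episodes, $Z_t$ is a Rademacher sum with variance $v_t=(d')^{-2}\sum_jL^2_{j,t-1}$. Hoeffding's inequality gives
$$\mathbb E_0\big[[Z_t^2-2v_t\log T]_+\mid\text{past}\big]\le v_t\int_{2\log T}^\infty2e^{-u/2}\,du=\frac{4v_t}T.$$
Together with (5) and $\Delta\le1/8$, this yields
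$$\mathrm{Var}_0(\bar L_T)=16\Delta^2\sum_t\mathbb E_0[b_tZ_t^2]\le16\Delta^2\sum_t\mathbb E_0\Big[2b_tv_t\log T+\frac{4v_t}T\Big]\le\frac{2\log T+1}{\sqrt{d'}}\le\frac1{16}.$$
By Chebyshev's inequality, $\mathbb P_0(\bar L_T\ge1/2)\ge3/4$.

**Step 3: regret under an alternative.** The two events have probability at least $3/4$ each, so
$$\frac1{d'}\sum_j\mathbb P_{ij}(N_i\le n)=\mathbb E_0\big[\bar L_T\mathbf 1\{N_i\le n\}\big]\ge\frac14 .$$
Choose $j$ with $\mathbb P_{ij}(N_i\le n)\ge1/4$. Except with probability $e^{-T/8}\le1/8$, at least $T/4$ episodes have $\chi_{tj}=1$. Thus, with probability at least $1/8$, there are at least $T/8$ episodes in which $\chi_{tj}=1$ and arm $i$ is not pulled. Each has gap at least $\Delta$, so $R_{M_{ij}}(T)\ge\Delta T/64$. ∎

### A.2 Proof of Theorem 4.1

Consider a phase that starts with $I\subseteq I_\star$, and condition on the history before it. In Steps 1 and 2 we let Q-learning on $I$ run for $T$ episodes, ignoring the tests. The actual phase is an initial segment of this run.

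In this run, actions depend only on endogenous factors and rewards. Its *endogenous history*, meaning all endogenous states, actions and rewards, is therefore independent of its exogenous trajectories. The endogenous history determines all blocks and targets.

**Step 1: only endogenous factors are added.** We show that the following holds with probability at least $1-1/T$. For all $t$, $h$, $g$ and all $J\subseteq[d]\setminus I$ with $J\not\subseteq I_\star$,
$$D(J,h,g)\le\sum_\xi\nu(\xi)\,D(J',h,g_\xi)+\tau_j-\tau_{j-1}.\tag{6}$$
Here $j=|J|$, $J'=J\cap I_\star$, and $\nu$ is the empirical law of $x_{sh}[J\setminus J']$ over $s\le t$.

Fix $t$, $h$ and $J$. Write $w_{sh}=(v_s,\xi_s)$ and $w_{s,h+1}=(v_s',\xi_s')$ for the endogenous and exogenous parts. Condition on the endogenous history and on the multiset of pairs $(\xi_s,\xi'_s)$, $s\le t$. The order of these pairs is then uniformly random. All expectations in this step are conditional in this sense.

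Fix a $\{0,1\}$-valued $g$ and a set $W\subseteq[S]^J$. For each $w\in W$, fix $u_w\in\{0,1\}$ and a block $B_w$ at step $h$ with $|B_w|\ge\alpha$. By (3),
$$F:=\sum_{w\in W}G_J(B_w,w,u_w,g)=\sum_{s\le t}f_s(\xi_s,\xi_s')$$
for fixed functions $f_s$. Put
$$\rho_{sw}=\mathbf 1\{w_{sh}=w\}\Big(\frac{\mathbf 1\{s\in B_w\}}{|B_w|}+\frac1t\Big),\qquad \Lambda=\sum_{s\le t}\sum_{w\in W}\frac{\rho_{sw}}{|B_w|}.$$
The terms of $F$ that contain $\beta_j$ sum to $-\beta_j\Lambda$.

Each summand in (3) has absolute value at most $3$, so $|f_s|\le3\sum_w\rho_{sw}$. For each $s$, at most one $\rho_{sw}$ is nonzero, and $\rho_{sw}\le2/|B_w|$. It follows that
$$|f_s|\le6/\alpha,\qquad\sum_sf_s^2\le18\Lambda .$$

Let $\lambda=\alpha/(36j(j+1))$, so that $2\lambda|f_s|\le1$ and $36\lambda=\beta_j-\beta_{j-1}$. Lemma B.1 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb Ee^{\lambda F}\le\prod_s\big(\mathbb Ee^{2\lambda f_s}\big)^{1/2}\le\exp\big(\lambda\,\mathbb EF+36\lambda^2\,\mathbb E\Lambda\big).$$
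Let $\ell_j=3S^j\iota+j\log d$, and note that $\ell_j/\lambda=\tau_j-\tau_{j-1}$. Since $\beta_{|J'|}\le\beta_{j-1}$, Markov's inequality shows that, with probability at least $1-e^{-\ell_j}$,
$$F\le\mathbb E\big[F+(\beta_j-\beta_{|J'|})\Lambda\big]+\tau_j-\tau_{j-1}.\tag{7}$$

The quantity inside the expectation is $F$ with $\beta_j$ replaced by $\beta_{|J'|}$. Each pair $(\xi_s,\xi'_s)$ has the empirical law as its marginal. So, for $w=(v,\xi)$ and any constant $b$,
$$\mathbb E\big[\mathbf 1\{w_{sh}=w\}\big(b+g(w_{s,h+1})\big)\big]=\nu(\xi)\,\mathbf 1\{v_s=v\}\big(b+g_\xi(v_s')\big).$$
The expectation in (7) therefore equals
$$\sum_\xi\nu(\xi)\sum_{v:(v,\xi)\in W}G_{J'}\big(B_{(v,\xi)},v,u_{(v,\xi)},g_\xi\big)\le\sum_\xi\nu(\xi)\,D(J',h,g_\xi).\tag{8}$$

There are at most $t$ blocks at step $h$. The number of choices of $g$, $W$ and $(B_w,u_w)_{w\in W}$ is thus at most $(2(2t+1))^{S^j}\le e^{S^j\iota}$. A union bound over these choices and over $t$, $h$ and $J$ bounds the failure probability of (7) by
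$$HT\sum_{j\ge1}d^je^{S^j\iota-\ell_j}\le HT\sum_{j\ge1}e^{-4j\iota}\le\frac1T .$$
Both sides of (7) are affine in $g$, so (7) extends to all $[0,1]$-valued $g$. The calculation (8) is also valid for such $g$. Maximizing $F$ over $W$ and $(B_w,u_w)$ proves (6).

Now take a witness with $J\not\subseteq I_\star$. By (6), some $\xi$ has $D(J',h,g_\xi)>\tau_{j-1}\ge\tau_{|J'|}$, so the witness can be shrunk. Hence line 4 adds only endogenous factors.

**Step 2: concentration in the endogenous MDP.** From now on, let $J=I_\star\setminus I$ and $j=|J|$, so that $z=(y,w)$. The set $J$ may be empty. Abbreviate $\theta=\theta_j$, $\tau=\tau_j$ and $c_h=c_h^J$. Define
$$\zeta_{sh}=r_{sh}+V^\star_{h+1}(z_{s,h+1})-Q_h^\star(z_{sh},a_{sh}).$$
Given the past, $\zeta_{sh}$ has mean zero and lies in an interval of length one. We claim that, with probability at least $1-1/T$, every complete block $B$ and every $w$ satisfy
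$$-\sum_{s\in B(w)}\zeta_{sh}\le\frac{\alpha|B(w)|}{|B|}+|B|\theta,\qquad\sum_{s\in B}\zeta_{sh}\le\alpha+|B|\theta.\tag{9}$$

To see this, fix a cell and a block index $i$, and let $\lambda=8\alpha/n_i$. Whether episode $s$ belongs to $B$, or to $B(w)$, is known before $\zeta_{sh}$ is drawn. By Hoeffding's lemma, the product of $\exp(\pm\lambda\zeta_{sh}-\lambda^2/8)$ over either set has expectation at most one. Each inequality in (9) therefore fails with probability at most $e^{-8\alpha\theta}=e^{-8(|I_\star|+1)\iota}$. There are at most $2HAS^{|I_\star|}T$ inequalities, which proves the claim.

Steps 3 to 5 are deterministic. Assume (9), and let $t$ be the last episode of the phase after which line 3 found no witness. At most one episode of the phase follows episode $t$. If there is no such $t$, the phase has only one episode. Blocks and corrections are evaluated after episode $t$. Since $|I|+|J|\le\bar k$,
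$$D(J,h,c_{h+1})\le\tau\quad\text{and}\quad D(J,h,1-c_{h+1})\le\tau\qquad\text{for all }h.\tag{10}$$

**Step 3: the corrected values are optimistic.** We prove by backward induction that
$$V_h^\star(y,w)\le V_h^s(y)+c_h(w)\qquad\text{for all }s\le t\text{ and all }y,w.\tag{11}$$
This is trivial at step $H+1$. Suppose it holds at step $h+1$. Since $r_{sh}+V_{h+1}^\star(z_{s,h+1})\le1$, we have
$$r_{sh}+V^\star_{h+1}(z_{s,h+1})\le Y_{sh}+c_{h+1}(w_{s,h+1}).$$
Let $B$ be a complete block of the cell $(h,y,a)$. Summing over $B(w)$ and using (9) and (2) gives
$$Q_h^\star(y,w,a)\le U(B,w)\le Q_B+c_h(w).$$
This also holds when $B(w)$ is empty, since then $U(B,w)=1$. Every entry of $Q_h$ used up to episode $t$ is either $1$ or $Q_B$ for a complete block of its cell. This proves (11).

**Step 4: the corrections are small on average.** Put $\omega=\tau+S^j\theta$. We show that, for every $h$,
$$\sum_{s\le t}\big(c_h(w_{sh})-c_{h+1}(w_{s,h+1})\big)\le t\omega.\tag{12}$$

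Fix $w$ with $c_h(w)>0$, and let $B$ attain the maximum that defines $c_h(w)$. Set
$$u=c_h(w)+\frac{\alpha}{|B|}=U(B,w)-\bar Y_B-\frac{2\alpha}{|B|}\in[0,1].$$
Evaluate (3) at this $u$ and at $g=c_{h+1}$. Since $\beta_j\le\alpha$, its first line is at least
$$\frac1{|B|}\sum_{s\in B(w)}\Big(Y_{sh}+c_{h+1}(w_{s,h+1})+\frac\alpha{|B|}-U(B,w)\Big)\ge-\theta,$$
by (2). Its second line, including the sign, is at least $\frac1t\sum_{s\in[t](w)}\big(c_h(w)-c_{h+1}(w_{s,h+1})\big)$. Therefore
$$\frac1t\sum_{s\in[t](w)}\big(c_h(w)-c_{h+1}(w_{s,h+1})\big)\le\max_{B,u}\,[G_J(B,w,u,c_{h+1})]_++\theta .$$
This also holds when $c_h(w)=0$, because the left side is then nonpositive. Summing over $w$ and using (10) proves (12).

**Step 5: regret within the phase.** The process $y_{sh}$ need not be Markov, so we must first compare consecutive blocks of a cell. Fix a cell $(h,y,a)$. Let $f(w)=Q_h^\star(y,w,a)$, and for all $s\le t$ let
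$$\psi_s=f(w_{sh})-c_{h+1}(w_{s,h+1})\in[-1,1].$$
Write $\bar\psi_E$ for the mean of $\psi_s$ over $E$. Take a block $B$ of this cell with $|B|\ge\alpha$. The centered targets in $B$ sum to zero, so
$$\sum_wG_J(B,w,f(w),c_{h+1})=\bar\psi_{[t]}-\bar\psi_B-2\beta_j/|B|.$$
Replacing $(f,c_{h+1})$ by $(1-f,1-c_{h+1})$ changes the sign of $\psi$. Thus (10) gives $|\bar\psi_B-\bar\psi_{[t]}|\le\tau+2\alpha/|B|$.

Now let $B$ be a complete block, and let $B'$ be the nonempty block that follows it. Then $|B'|\le(1+1/H)|B|\le2|B|$, and
$$|B'|\,(\bar\psi_B-\bar\psi_{B'})\le2\tau|B'|+6\alpha.\tag{13}$$
If $|B'|\ge\alpha$, this follows from the triangle inequality. Otherwise the left side is at most $2\alpha$.

Define
$$\phi_{sh}=V_h^s(y_{sh})+c_h(w_{sh})-V_h^\star(z_{sh}),\qquad \delta_{sh}=V_h^\star(z_{sh})-Q_h^\star(z_{sh},a_{sh}).$$
Both are nonnegative, the first by (11). For $s\in B$ we have $Y_{sh}\le\zeta_{sh}+\psi_s+\phi_{s,h+1}$. By (9),
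$$Q_B\le\bar\psi_B+\frac1{|B|}\sum_{s\in B}\phi_{s,h+1}+\frac{4\alpha}{|B|}+\theta .$$
Actions are greedy, so $V_h^s(y)\le Q_B$ for $s\in B'$. Combining these facts with (13) and $2\tau+\theta\le2\omega$ gives
$$\sum_{s\in B'}\big(V_h^s(y)-\psi_s\big)\le\Big(1+\frac1H\Big)\sum_{s\in B}\phi_{s,h+1}+14\alpha+2\omega|B'|.\tag{14}$$

For the first block of the cell, the corresponding sum is at most $2n_1$. Since $n_i\ge H$, we have $n_{i+1}\ge(1+\frac1{2H})n_i$. A cell therefore has at most $1+3H\log T\le3H\iota$ complete blocks.

For each episode $s$ that visits the cell,
$$\phi_{sh}+\delta_{sh}=\big(V_h^s(y)-\psi_s\big)+c_h(w_{sh})-c_{h+1}(w_{s,h+1}).$$
Sum this over the $S^{|I|}A$ cells at step $h$. Using (12), (14) and $\alpha S^{|I|}A=\gamma$, we obtain
$$\sum_{s\le t}(\phi_{sh}+\delta_{sh})\le\Big(1+\frac1H\Big)\sum_{s\le t}\phi_{s,h+1}+3t\omega+4HS^{|I|}A+44H\iota\gamma .$$
Multiply by $(1+1/H)^{h-1}$ and sum over $h$. The $\phi$ terms telescope, with $\phi_{s1}\ge0$ and $\phi_{s,H+1}=0$. Hence
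$$\sum_{s\le t}\sum_h\delta_{sh}\le eH\big(3t\omega+4HS^{|I|}A+44H\iota\gamma\big).\tag{15}$$
The one remaining episode of the phase, if any, adds at most $H$.

**Step 6: sum over phases.** Since $|I|\le k-j$,
$$\omega\le\frac C\alpha\big(k^2\iota S^j+j^4\log d\big)\le\frac{CA}\gamma\big(k^2\iota S^k+j^4S^{k-j}\log d\big)\le\frac{Ck^2\iota\,\Gamma_k}\gamma .$$
The last step uses that $j^4S^{1-j}$ is bounded by a universal constant for $j\ge0$ and $S\ge2$.

The events of Steps 1 and 2 fail with conditional probability at most $2/T$ in each phase. While they hold, each new phase strictly enlarges $I$ within $I_\star$. So, except with probability $2(k+1)/T$, there are at most $k+1$ phases and all of them satisfy (15). On that event, the values $S^{|I|}$ sum to at most $2S^k$ over the phases.

The sum of all gaps is always at most $HT$. By (1),
$$R_M(T)\le C\iota\Big(kH^2\gamma+\frac{k^2H\,\Gamma_kT}\gamma\Big)+CH^2S^kA .$$
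Since also $R_M(T)\le T$, the last term may be replaced by
$$C\min\{T,H^2S^kA\}\le CH\sqrt{\Gamma_kT}\le CH\Big(\gamma+\frac{\Gamma_kT}{\gamma}\Big).$$
This proves (4). The remaining statements follow by substituting $\gamma$ and applying the conversion in Section 2. ∎

## B Supporting lemmas

**Lemma B.1** (Carlen, Lieb and Loss, 2006). *Let $\pi$ be a uniformly random permutation of $[t]$, and let $F_1,\dots,F_t:[t]\to[0,\infty)$. Then*
$$\mathbb E\prod_{s=1}^tF_s(\pi(s))\le\prod_{s=1}^t\Big(\frac1t\sum_{i=1}^tF_s(i)^2\Big)^{1/2}.$$

Equivalently, the permanent of a nonnegative $t\times t$ matrix is at most $t!/t^{t/2}$ times the product of the Euclidean norms of its rows.

**Lemma B.2** (Auer et al., 2002; Bubeck et al., 2011). *Let $K\ge2$ and $T\ge1$. For every learner that pulls $T$ arms and then recommends one, there is a $K$-armed Bernoulli bandit on which the expected gap of the recommended arm is at least $c\min\{1,\sqrt{K/T}\}$.*
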